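# The price of an unknown trend in portmanteau tests for multivariate non-stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rough trend can imitate serial correlation. We determine how much this limits white noise testing for a multivariate functional time series of length $n$. The errors are $s$-dependent, sub-Gaussian with effective dimension $d$, and satisfy a moment bound for quadratic forms. Under the alternative, their autocovariances are nearly constant on each of $J$ time windows. For $sJ(d+\log n)\le n/66$ and trends with a mean-square modulus of continuity $\omega$, where $\omega^2(1)\le d$, the minimax separation rate for the time-averaged sum of squared autocovariances is
$$
\frac{d\sqrt{sJ}}{n}+\min\Big\{s\,\omega^4(s),\ \omega^2(s),\ \inf_{h\ge1}\big[\omega^2(h)+d/h\big]\Big\}.
$$
The first term is the rate for a known trend. The optimal test does not estimate the trend: it clips the singular values of local Fourier transforms. Whenever the second term is negligible, a studentized version attains the optimal rate using only a bound on the noise scale and no knowledge of $\omega$. If in addition $sJd^2\to\infty$ and its variance is non-degenerate, it is asymptotically standard normal under the null hypothesis.

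## 1. Introduction

Testing for serial correlation is usually the first step in the analysis of a functional time series, such as a sequence of daily electricity load curves. Portmanteau tests for stationary curves were developed by Gabrys and Kokoszka (2007) and Kokoszka, Rice and Shang (2017), among others. Bücher, Dette and Heinrichs (2023) treat centered locally stationary curves, and Chang, Jiang, Qiao and Yang (2026) treat high-dimensional functional series. For scalar stationary series, tests with a growing number of lags and their optimality have been studied by Ermakov (1994), Hong (1996) and Guay, Guerre and Lazarová (2013).

Non-stationary data rarely have a known mean. Bai, Dette and Wu (2025) therefore include an unknown trend in their model and apply a portmanteau statistic to kernel residuals. They also report, in their Remark 5.1, that a test designed for centered data exceeds its level substantially when it is applied to such residuals. Their work leaves three questions open.

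First, the trend is assumed to have three bounded derivatives, and it is unclear how much regularity is really needed. Second, the number of components is fixed and the number of lags is at most a small power of $n$. Trend errors accumulate over both lags and components, so the answer should depend on both. Finally, consistency is proved for fixed alternatives only, which does not reveal whether ignorance of the trend costs power.

In this paper we answer these questions, up to constants, for the error class in Assumption 3.1 and the parameter range in Assumption 3.2. Theorems 3.1 and 3.2 give the minimax rate displayed in the abstract. For trends of Hölder order $\beta\le1$ and $J=1$, the rate for a known trend remains attainable

- for boundedly many lags and bounded dimension if and only if $\beta\ge1/4$;
- for boundedly many lags and every admissible dimension if and only if $\beta\ge1/2$;
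- for every admissible number of lags if and only if $\beta=1$.

Theorem 3.3 gives a single test that is valid, under a non-degeneracy condition, on every trend class whose price is negligible. On classes whose price dominates, no valid test retains the rate for a known trend.

The difficulty of separating trend from correlation is well known; see Hart (1991) and Opsomer, Wang and Yang (2001). Difference-based autocovariance estimators were proposed by Hall and Van Keilegom (2003) and Tecuapetla-Gómez and Munk (2017). The closest minimax result we know is that of Wang, Brown, Cai and Levine (2008) for variance estimation. It contains the term $n^{-4\beta}$, and hence the threshold $1/4$, and we borrow its idea of a random mean for the lower bound. To our knowledge, the dependence on lags and dimension, including the second and third regimes of the rate, is new.

Our statistic combines segment periodograms (Welch, 1967) with tapering and the removal of low frequencies (Künsch, 1986; Velasco, 1999). The further ingredient is singular value clipping, a matrix analogue of the peak-insensitive spectral estimation of von Sachs (1994). The key step is a deterministic inequality, Lemma B.2. It shows that clipping reduces the effect of a trend on the statistic from fourth order to second order in its amplitude.

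We measure serial correlation by an average over time, whereas Bai, Dette and Wu use a supremum, and our tail assumption is stronger than theirs. Our results therefore do not contain their Gaussian approximation theorem.

## 2. Test for white noise in the presence of a rough trend

### 2.1 Multivariate non-stationary functional time series

Let $\mathbb H=L^2([0,1],\mathbb R^p)$, and let $\mathbb H_{\mathbb C}$ be its complexification. We write $|\cdot|$ for the norm of these spaces and for the Hilbert–Schmidt norm. For an array, $|\cdot|^2$ is the sum of the squared norms of its entries. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$, and $xy^*$ is the operator $u\mapsto\langle y,u\rangle x$. For a real random variable, $\|\cdot\|_q$ is the $L^q$ norm.

We observe
$$
X_i=m_i+\epsilon_i\in\mathbb H,\qquad i=1,\dots,n,
$$
where the trend $m$ is deterministic and the errors are centered. All quantities may depend on $n$. With $\Gamma(i,l)=\mathbb E\,\epsilon_i\epsilon_l^*$, the null hypothesis is
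$$
H_0:\ \Gamma(i,l)=0\quad\text{for all } i\ne l .
$$
The covariance operators $\Gamma(i,i)$ are unknown and need not vary smoothly.

Fix a number of lags $s$ and a divisor $J$ of $n$. Split $\{1,\dots,n\}$ into consecutive windows $I_1,\dots,I_J$ of length $n_0=n/J$, and let $w(i)$ be the index of the window containing $i$.

**Definition 2.1.** A *modulus* is a function $\omega:\mathbb N\to[0,\infty)$ such that $\omega(k)$ is non-decreasing and $\omega(k)/k$ is non-increasing. The class $\mathcal M(\omega)$ consists of all trends with
$$
\frac1{n_0}\sum_{i:\ i,\,i+k\in I_w}|m_{i+k}-m_i|^2\le\omega^2(k)\qquad\text{for all } k\ge1,\ w\le J .
$$

**Example 2.1.** If $m_i=m(i/n)$ and $|m(t)-m(t')|\le R|t-t'|^\beta$ with $\beta\le1$, we can take $\omega(k)=R(k/n)^\beta$. Jumps are also allowed: if the total variation within each window is at most $V$, we can take $\omega^2(k)=V^2k/n_0$.

**Definition 2.2.** The distance from white noise and the approximation error at resolution $(s,J)$ are given by
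$$
D^2=\frac1n\sum_{i<l}|\Gamma(i,l)|^2,\qquad
\Delta^2=\min_G\frac1n\sum_{i<l}\big|\Gamma(i,l)-G_{w(i),\,l-i}\big|^2 ,
$$
where the minimum is over operators $G_{w,k}$ that vanish for $k>s$.

Thus $H_0$ means $D=0$. A stationary $s$-dependent series has $\Delta=0$. If its autocovariances instead vary in a Lipschitz manner in rescaled time, and $s$ is bounded, then $\Delta=O(1/J)$.

### 2.2 Testing procedures

The statistic depends on an integer $h\in\{1,\dots,s\}$, specified in Section 3. Put
$$
L=32s,\qquad N=\lfloor n_0/(33s)\rfloor,\qquad K=JLN(N-1).
$$

*Step 1: blocks.* In each window take $N$ consecutive stretches of length $33s$. The first $L$ observations of stretch $b$ in window $w$ form the block $(X_{wbt})_{t=0}^{L-1}$. Any two blocks are separated by at least $s$ unused observations.

*Step 2: local Fourier transforms.* Let $q_t=\sqrt{8/(3L)}\,\sin^2(\pi t/L)$, so that $\sum_tq_t^2=1$ and $q_t^2\le3/L$. With $\lambda_j=2\pi j/L$, define
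$$
y_{wbj}=\sum_{t=0}^{L-1}q_t\,e^{-\mathrm i\lambda_jt}X_{wbt}.
$$
We keep the frequencies $j\in\mathcal B=\{j_0,\dots,L-j_0\}$, where $j_0=\lceil s/h\rceil+1$.

*Step 3: clipping.* Let $y_{wj}:\mathbb C^N\to\mathbb H_{\mathbb C}$ be the operator with columns $y_{w1j},\dots,y_{wNj}$. Replace each of its singular values by the minimum of that value and $20\sqrt N$. Call the resulting array $\tilde y$. Only an $N\times N$ Gram matrix has to be diagonalized for this.

*Step 4: comparison of blocks.* For two arrays $x,x'$, let $\xi_{wb}(x,x')$ be the vector of self-adjoint operators
$$
\tfrac12\big(x_{wbj}x_{wbj}'^{\,*}+x'_{wbj}x_{wbj}^*\big),\qquad j\in\mathcal B,
$$
with their average over $\mathcal B$ subtracted from each entry. In particular, $\xi_{wb}(x,x)$ is a centered periodogram. For $b\ne b'$ put $U_{wbb'}(x)=\langle\xi_{wb}(x,x),\xi_{wb'}(x,x)\rangle$, and define
$$
T=\frac1K\sum_w\sum_{b\ne b'}U_{wbb'}(\tilde y),\qquad
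Z=\frac{KT}{\big\{2\sum_w\sum_{b\ne b'}U_{wbb'}^2(\tilde y)\big\}^{1/2}},
$$
with $0/0=0$. We reject $H_0$ for large values.

Under $H_0$ the expected periodogram of the errors is constant in $j$, however the variances change. The centering in Step 4 removes this constant.

## 3. Main results

Fix a constant $\kappa\ge18$ and let $d\ge1$ be an integer.

**Assumption 3.1.**

1. There are positive semidefinite operators $\Lambda_i$ with $\|\Lambda_i\|_{\rm op}\le1$ and $\operatorname{tr}\Lambda_i\le d$ such that, for all $x_i\in\mathbb H$,
$$\mathbb E\exp\Big(\sum_i\langle x_i,\epsilon_i\rangle\Big)\le\exp\Big(\frac12\sum_i\langle x_i,\Lambda_ix_i\rangle\Big).$$
2. For all Hilbert–Schmidt operators $A_{il}$, the form $Q=\sum_{i\ne l}\langle\epsilon_i,A_{il}\epsilon_l\rangle$ satisfies $\|Q-\mathbb EQ\|_4^2\le\kappa\sum_{i\ne l}|A_{il}|^2$.
3. For every $t$, the families $(\epsilon_i)_{i\le t}$ and $(\epsilon_i)_{i>t+s}$ are independent.

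**Assumption 3.2.** $66\,sJ(d+\log n)\le n$ and $\omega^2(1)\le d$.

Condition (1) normalizes the noise scale to one and defines the effective dimension $d$, which is typically proportional to $p$. The eigenspaces of $\Lambda_i$ may change with $i$. Condition (3) is relaxed in Section 4. For bounded $d$, Assumption 3.2 allows up to a constant times $n_0/\log n$ lags.

**Example 3.1.** An $s$-dependent Gaussian process with covariance at most $\bigoplus_i\Lambda_i$ satisfies Assumption 3.1. Indeed, $\operatorname{Var}Q\le2\sum|A_{il}|^2$, and hypercontractivity gives $\|Q-\mathbb EQ\|_4\le3\|Q-\mathbb EQ\|_2$.

For a dependent white noise, take $\epsilon_i=\sigma_ig_i$, where the $g_i\sim N(0,\Lambda_i)$ are independent and $\sigma_i\in[0,1]$ is any function of $g_{i-1},\dots,g_{i-s}$. Condition (1) follows by successive conditioning. Writing $V_i=\sum_{l<i}(A_{il}+A_{li}^*)\epsilon_l$, Burkholder's inequality and Lemma A.1 give $\|Q\|_4^2\le C\sum_i\||V_i|\|_4^2\le C\sum|A_{il}|^2$. This is (2) with an absolute constant $\kappa$.

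Define
$$
r_0^2=\frac{d\sqrt{sJ}}n,\qquad \psi(h)=\min\{s\omega^4(h),\omega^2(h)\},
$$
$$
\Psi=\min\Big\{\psi(s),\ \inf_{h\in\mathbb N}\big[\omega^2(h)+d/h\big]\Big\},\qquad r_*^2=r_0^2+\Psi .
$$
We call $\Psi$ the *price of the trend*. Let $h_*=s$ if $\Psi=\psi(s)$. Otherwise let $h_*$ minimize $\omega^2(h)+d/h$; in that case $h_*<s$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $m\in\mathcal M(\omega)$ and $\alpha\in(0,1)$, and take $h=h_*$. There are constants $C_1,C_2$, depending only on $\kappa$, with the following properties.*

*(i) Under $H_0$, we have $\mathbb P(T>C_1r_*^2/\alpha)\le\alpha+1/n$.*

*(ii) If $D^2\ge C_2(r_*^2/\alpha^2+\Delta^2)$, then $\mathbb P(T>C_1r_*^2/\alpha)\ge1-\alpha-1/n$.*

No test does better, even if the null distribution of the errors is Gaussian and known. Let $P_d$ be an orthogonal projection of rank $d$ in $\mathbb H$.

**Theorem 3.2.** *Let Assumption 3.2 hold and let $0<\delta\le1/4$. Suppose that a test rejects with probability at most $\alpha$ whenever $m\in\mathcal M(\omega)$ and the errors are i.i.d. $N(0,P_d/2)$. Then there is a Gaussian error process satisfying Assumption 3.1, with*
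$$
\Delta=0\qquad\text{and}\qquad D^2\ge c\,\delta^2r_*^2,
$$
*under which the test rejects with probability at most $\alpha+\delta+1/n$ when $m=0$. The constant $c>0$ is absolute.*

Hence $r_*^2$ is the minimax separation rate for $D^2$ over alternatives with $\Delta\le c_0D$, where $c_0$ is a small constant. The undetectable alternative has no trend at all. Protection against rough trends thus costs power even when the actual trend is zero.

**Remark 3.1.** The three regimes correspond to different least favorable trends, constructed in Section C.1.

| Range | Order of $\Psi$ | Correlation that the trend imitates |
|---|---|---|
| $s\omega^2(s)\le1$ | $s\omega^4(s)$ | a low spectral peak of width $1/s$ in one direction |
| $1\le s\omega^2(s)\le d$ | $\omega^2(s)$ | a peak of constant height in about $s\omega^2(s)$ directions |
| $s\omega^2(s)\ge d$ | $\inf_h[\omega^2(h)+d/h]$ | a wider peak in all $d$ directions |

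Only in the last regime does the price reach the bias–variance bound for estimating the trend by local averages.

Say that the trend is *free* along a sequence of parameters if $r_*=O(r_0)$.

**Corollary 3.1.** *Let $J=1$ and $\omega(k)=\sqrt d\,(k/n)^\beta$ with $0<\beta\le1$. For sequences $(s,d)$ satisfying Assumption 3.2,*
$$
r_*^2\asymp d\left[\frac{\sqrt s}n+\min\Big\{ds\Big(\frac sn\Big)^{4\beta},\ \Big(\frac sn\Big)^{2\beta},\ n^{-2\beta/(2\beta+1)}\Big\}\right].
$$

*(a) For bounded $s$ and $d$, the trend is free if and only if $\beta\ge1/4$.*

*(b) For bounded $s$, it is free along all such sequences $d$ if and only if $\beta\ge1/2$.*

*(c) It is free along all such sequences $(s,d)$ if and only if $\beta=1$. For $\beta<1$ and bounded $d$, we have $r_*/r_0\to\infty$ exactly when*
$$
n^{(8\beta-2)/(8\beta+1)}\ll s\ll n^{2/(2\beta+1)} .
$$

The critical value in Theorem 3.1 depends on $\omega$ and $d$. When the price is negligible, neither has to be known. Set
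$$
h^\circ=\min\big\{s,\lceil n/\sqrt{sJ}\rceil\big\}.
$$
Let $z$ be the array obtained by applying Step 2 to the errors. Let $\mathcal C_{wb}$ be the covariance operator of $\xi_{wb}(z,z)$, and put $\sigma_n^2=2K^{-2}\sum_w\sum_{b\ne b'}\operatorname{tr}(\mathcal C_{wb}\mathcal C_{wb'})$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, take $h=h^\circ$, and let $n\to\infty$. Suppose that $m\in\mathcal M(\omega)$ for some sequence of moduli with $\Psi=o(r_0^2)$.*

*(i) If $H_0$ holds, $sJd^2\to\infty$ and $\liminf\sigma_n/r_0^2>0$, then $Z$ converges in distribution to $N(0,1)$.*

*(ii) If $D/(r_0+\Delta)\to\infty$, then $Z\to\infty$ in probability.*

The condition on $\Psi$ cannot be substantially weakened for any test. If $\Psi/r_0^2\to\infty$, Theorem 3.2 shows that no test of level $\alpha<1$ over $\mathcal M(\omega)$ is consistent against all alternatives in (ii).

**Remark 3.2.** The condition on $\sigma_n$ holds, for example, for independent errors with $\Gamma(i,i)\succeq cP^{(w(i))}$, where the $P^{(w)}$ are projections of rank at least $cd$; see Section C.3.

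If no bound on the noise scale is available, replace $20$ in Step 3 by a sequence $c_n\to\infty$. This multiplies the bound in Lemma B.2 by $O(c_n^2)$ and changes nothing else. Theorem 3.3 then holds provided $c_n^2\Psi=o(r_0^2)$.

**Remark 3.3.** Step 3 cannot be omitted. Take $h=s$ and $m_i=\frac12\omega(s)\cos(6\pi i/L)\,e$ for a unit vector $e$. This trend belongs to $\mathcal M(\omega)$. Its periodogram is the same in every block and has six non-zero entries, each of order $s\omega^2(s)$. Without clipping, $\mathbb ET$ under $H_0$ is therefore of order $s\omega^4(s)$, which is far larger than $\Psi$ when $s\omega^2(s)$ is large.

## 4. An extension to errors with infinite dependence range

Exact $s$-dependence is used only to make the blocks independent, and a coupling suffices.

**Assumption 4.1.** The errors in the blocks of Step 1 can be coupled with variables $\epsilon_i'$ such that the blocks of $\epsilon'$ are independent, each has the law of the corresponding block of $\epsilon$, and $\mathbb P(\max_i|\epsilon_i-\epsilon_i'|>n^{-2})\le\delta_n$.

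For absolutely regular errors, the coupling of Berbee (1979) gives this with $\delta_n$ equal to $n$ times the mixing coefficient at lag $s$.

The assumption also holds under geometric physical dependence. Suppose that $\epsilon_i$ is a causal function of i.i.d. innovations, and that redrawing all innovations more than $k$ steps in the past changes it by at most $C\varrho^k$ in expected norm, where $\varrho<1$. For each block separately, redraw the innovations that precede it by more than $s$ steps. Markov's inequality gives $\delta_n\le Cn^3\varrho^s$, so a large multiple of $\log n$ lags is enough.

**Theorem 4.1.** *Replace Assumption 3.1(3) by Assumption 4.1. Then Theorem 3.1 holds with $1/n+\delta_n$ in place of $1/n$. If $\delta_n\to0$, Theorem 3.3 holds as well.*

Correlation beyond lag $s$ now enters through $\Delta$.

# Appendix

Section A collects bounds for the transforms of the errors and of the trend. Section B proves Theorem 3.1. Section C proves Theorems 3.2 and 3.3 and Corollary 3.1, and Section D proves Theorem 4.1.

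## A. Preliminaries

Constants $c,C$ depend at most on $\kappa$. We drop the index $w$ when working within one window. Assumption 3.2 implies
$$
N\ge d+\log n,\qquad n/3\le JLN\le n,\qquad K\ge nN/6,\qquad \sqrt s/n\le r_0^2\le1. \tag{A.1}
$$
Write $y=z+a$, where $z$ and $a$ are the transforms of $\epsilon$ and $m$. Put
$$
f_{bj}=\mathbb Ez_{bj}z_{bj}^*,\quad \mu_b=\mathbb E\xi_b(z,z),\quad \eta_b=\xi_b(z,z)-\mu_b,\quad \zeta_b=\xi_b(z,a),\quad \chi_b=\xi_b(a,a).
$$
For any operators $R(t,t')$,
$$
\sum_{j=0}^{L-1}\Big|\sum_{t,t'}q_tq_{t'}e^{-\mathrm i\lambda_j(t-t')}R(t,t')\Big|^2\le9\sum_{t,t'}|R(t,t')|^2. \tag{A.2}
$$
This follows from Parseval's identity and the Cauchy–Schwarz inequality, since $q_tq_{t'}\le3/L$ and each residue of $t-t'$ modulo $L$ occurs $L$ times.

The first lemma uses the argument of Hsu, Kakade and Zhang (2012).

**Lemma A.1.** *Let $Y$ take values in a real separable Hilbert space, with $\mathbb Ee^{\langle x,Y\rangle}\le e^{\langle x,\Sigma x\rangle/2}$ for all $x$. Then $\mathbb P(|Y|^2>2\operatorname{tr}\Sigma+4\|\Sigma\|_{\rm op}u)\le e^{-u}$ for $u>0$.*

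*Proof.* By scaling and monotone convergence, assume $\|\Sigma\|_{\rm op}=1$ and finite dimension. For an independent standard Gaussian vector $g$,
$$
\mathbb Ee^{|Y|^2/4}=\mathbb Ee^{\langle g,Y\rangle/\sqrt2}\le\det(I-\Sigma/2)^{-1/2}\le e^{\operatorname{tr}\Sigma/2}.
$$
Apply Markov's inequality. ∎

**Lemma A.2.**

*(i) We have $\|f_{bj}\|_{\rm op}\le1$, $\operatorname{tr}f_{bj}\le d$ and $\mathbb E|z_{bj}|^8\le Cd^4$. For deterministic $x_j$, $\operatorname{Var}\big(\sum_j\operatorname{Re}\langle x_j,z_{bj}\rangle\big)\le3\sum_j|x_j|^2$.*

*(ii) For every vector $A=(A_j)_{j\in\mathcal B}$ of self-adjoint operators, $\|\langle A,\eta_b\rangle\|_4\le3\sqrt\kappa\,|A|$. Moreover, $\mathbb E|\eta_b|^4\le Cs^2d^4$.*

*(iii) The event $\mathcal G=\{\max_{w,j}\|z_{wj}\|_{\rm op}\le10\sqrt N\}$ has probability at least $1-1/n$.*

*Proof.* Let $c_i\in\mathbb C$ with $\sum|c_i|^2=1$, and regard $Y=\sum c_i\epsilon_i$ as an element of $\mathbb H^2$. By Assumption 3.1(1), Lemma A.1 applies with $\|\Sigma\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma\le d$. Hence $\mathbb E|Y|^2\le d$ and
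$$
\mathbb P(|Y|^2>2d+4u)\le e^{-u}. \tag{A.3}
$$

(i) Each $z_{bj}$ is such a $Y$, which gives the trace and moment bounds. Assumption 3.1(1) also implies $\operatorname{Var}\sum\langle x_i,\epsilon_i\rangle\le\sum|x_i|^2$. Applied to real and imaginary parts, this gives $\|f_{bj}\|_{\rm op}\le1$. Combined with Parseval's identity and $q_t^2\le3/L$, it gives the last claim.

(ii) Let $A_j^\circ$ be $A_j$ minus its average over $\mathcal B$, and let $\hat A_k=\sum_{j\in\mathcal B}e^{-\mathrm i\lambda_jk}A_j^\circ$. Then
$$
\langle A,\xi_b(z,z)\rangle=\sum_{t,t'}q_tq_{t'}\big\langle\epsilon_{bt'},(\operatorname{Re}\hat A_{t-t'})\epsilon_{bt}\big\rangle. \tag{A.4}
$$
The diagonal terms vanish because $\hat A_0=0$. By Parseval's identity, the squared norms of the coefficients sum to at most $9|A|^2$. Assumption 3.1(2) gives the first claim. The second follows from $|\xi_b(z,z)|^2\le\sum_j|z_{bj}|^4$ and (i).

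(iii) For a unit vector $x\in\mathbb C^N$, the variable $z_{wj}x$ is again of the form $Y$. Apply (A.3) with $u=2N\log5+2\log n$ to a $1/2$-net of the sphere with at most $5^{2N}$ points, and to the at most $n$ pairs $(w,j)$. With probability at least $1-1/n$, every squared operator norm is at most $4(2d+4u)\le100N$. ∎

**Lemma A.3.** *If $m\in\mathcal M(\omega)$, then in each window*
$$
|a|^2:=\sum_b\sum_{j\in\mathcal B}|a_{bj}|^2\le C_0Ns\,\omega^2(h)
$$
*for an absolute constant $C_0$.*

*Proof.* The Fourier transform of $q$ vanishes outside $j\in\{0,1,L-1\}$. For $j\in\mathcal B$, therefore, $a_{bj}$ is the Fourier transform of $g_t=q_t(m_{bt}-\bar m_b)$, where $\bar m_b$ is the block mean. Extend $g$ periodically and put $H=\lceil L/j_0\rceil\le32h$. For $j\in\mathcal B$,
$$
\frac1H\sum_{k=1}^H|e^{\mathrm ik\lambda_j}-1|^2\ge2-\frac2{H\sin(\pi j/L)}\ge1 .
$$
Parseval's identity gives
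$$
\sum_{j\in\mathcal B}|a_{bj}|^2\le\frac1H\sum_{k=1}^HL\sum_{t=0}^{L-1}|g_{t+k}-g_t|^2.
$$
We have $|q_{t+k}-q_t|\le CkL^{-3/2}$. If $t+k\ge L$, both taper values are themselves at most $CkL^{-3/2}$. Hence
$$
L\sum_t|g_{t+k}-g_t|^2\le C\sum_{t<L-k}|m_{b,t+k}-m_{bt}|^2+C\frac{k^2}{L^2}\sum_t|m_{bt}-\bar m_b|^2 .
$$
The last sum equals $L^{-1}\sum_{t<t'}|m_{bt'}-m_{bt}|^2$. Summing over $b$ gives the bound $Cn_0\{\omega^2(k)+k^2L^{-2}\omega^2(L)\}\le Cn_0\omega^2(k)$. Finally, $\omega(k)\le32\,\omega(h)$ and $n_0\le66sN$. ∎

For an array $V=(V_{wbb'})_{b\ne b'}$ define the norm
$$
[V]=K^{-1}\Big\{\Big|\sum V_{wbb'}\Big|+\Big(\sum V_{wbb'}^2\Big)^{1/2}\Big\}.
$$
It controls both the numerator and the denominator of $Z$. For families $x=(x_{wb})$ and $x'=(x'_{wb})$, write $x\cdot x'$ for the array $\langle x_{wb},x'_{wb'}\rangle$. Call a family *centered* if each $x_{wb}$ is a mean-zero function of the errors in block $(w,b)$.

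**Lemma A.4.** *If $x$ and $x'$ are centered, then*
$$
\mathbb E[x\cdot x']^2\le CK^{-2}\sum_w\Big(\sum_b\|\operatorname{Cov}x_{wb}\|_{\rm op}\Big)\sum_b\mathbb E|x'_{wb}|^2 .
$$
*If $x$ is centered and $x'$ is deterministic, then*
$$
\mathbb E[x\cdot x']^2\le CK^{-2}\sum_{w,b}\Big(\sum_{b'}\|\langle x_{wb},x'_{wb'}\rangle\|_2\Big)^2\le CK^{-2}\sum_w\Big(\sum_b\|\operatorname{Cov}x_{wb}\|_{\rm op}\Big)\Big(\sum_b|x'_{wb}|\Big)^2 .
$$
*If both are deterministic, then $[x\cdot x']\le2K^{-1}\sum_w(\sum_b|x_{wb}|)(\sum_b|x'_{wb}|)$.*

*Proof.* The blocks are independent. In the first case, terms belonging to different unordered pairs of blocks are orthogonal, and $\mathbb E\langle x_b,x'_{b'}\rangle^2\le\|\operatorname{Cov}x_b\|_{\rm op}\mathbb E|x'_{b'}|^2$. In the second case, terms with different $(w,b)$ are orthogonal, and Minkowski's inequality bounds the sum over $b'$. The third case is the triangle inequality. ∎

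## B. Proof of Theorem 3.1

### B.1 The signal

Let $S=K^{-1}\sum_w\sum_{b\ne b'}\langle\mu_{wb},\mu_{wb'}\rangle$.

**Lemma B.1.** *We have $\sum_{w,b}|\mu_{wb}|^2\le18nD^2$ and*
$$
S\ge D^2/16-C\Delta^2-(d/h)\mathbf 1(h<s).
$$

*Proof.* The terms $\Gamma(i,i)$ contribute to $f_{bj}$ a constant in $j$, which the centering removes. The first claim then follows from (A.2).

Let $G$ attain the minimum in Definition 2.2. Decompose $f_{wbj}=c_{wb}+g_{wj}+R_{wbj}$, where $c_{wb}$ is the constant just mentioned and
$$
g_{wj}=\sum_{k=1}^s\rho_k\big(G_{w,k}e^{\mathrm i\lambda_jk}+G_{w,k}^*e^{-\mathrm i\lambda_jk}\big),\qquad\rho_k=\sum_{t<L-k}q_tq_{t+k}.
$$
By (A.2), $\sum_{w,b}|R_{wb}|^2\le18n\Delta^2$. Extending $q$ by zero, we have $1-\rho_k=\frac12\sum_t(q_{t+k}-q_t)^2\le15k^2/L^2$, so $\rho_k\ge1/2$.

Let a bar denote the average over $b$. Then
$$
S=\frac1{JL}\sum_w\Big\{|\bar\mu_w|^2-\frac{\sum_b|\mu_{wb}-\bar\mu_w|^2}{N(N-1)}\Big\}\ge\frac1{JL}\sum_w|\bar\mu_w|^2-C\Delta^2, \tag{B.1}
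$$
because $g_w$ does not depend on $b$ and hence $\sum_b|\mu_{wb}-\bar\mu_w|^2\le\sum_b|R_{wb}|^2$.

Let $F_w$ be the average of $\bar f_{wj}$ over $\mathcal B$, so that $|\bar\mu_w|^2=\sum_{j\in\mathcal B}|\bar f_{wj}-F_w|^2$. Both operators in each difference are positive semidefinite, with operator norm at most $1$ and trace at most $d$. Thus $|\bar f_{wj}-F_w|^2\le2d$ for every $j$. The set $\mathcal B_2=\{2,\dots,L-2\}$ has at most $2(s/h)\mathbf 1(h<s)$ more elements than $\mathcal B$. It follows that
$$
|\bar\mu_w|^2\ge\frac12\sum_{j\in\mathcal B_2}|g_{wj}+\bar c_w-F_w|^2-|\bar R_w|^2-\frac{4ds}h\mathbf 1(h<s). \tag{B.2}
$$

The expression inside the sum is a trigonometric polynomial of degree $s$. Let $E_w$ be the sum of the squared norms of its coefficients; then $E_w\ge\frac12\sum_k|G_{w,k}|^2$. Its squared norms over all $L$ frequencies sum to $LE_w$, and each is at most $(2s+1)E_w$. Omitting three frequencies leaves at least $(L-9s)E_w\ge LE_w/2$.

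Insert this into (B.2) and (B.1). The claim follows from $|\bar R_w|^2\le N^{-1}\sum_b|R_{wb}|^2$ and $D^2\le2\Delta^2+2J^{-1}\sum_{w,k}|G_{w,k}|^2$. ∎

### B.2 A deterministic inequality for clipping

Fix a window. For an array $x=(x_j)_{j\in\mathcal B}$ of operators from $\mathbb C^N$ to $\mathbb H_{\mathbb C}$, write $\|x\|_{\rm op}=\max_j\|x_j\|_{\rm op}$ and $\|x\|_{\rm tr}=\sum_j\|x_j\|_{\rm tr}$.

**Lemma B.2.** *Let $z$ and $a$ be any arrays with $\|z\|_{\rm op}\le M$, and let $\tilde y$ be $z+a$ with singular values clipped at $2M$. Define*
$$
V_{bb'}=U_{bb'}(\tilde y)-U_{bb'}(z)-2\langle\xi_b(z,a),\xi_{b'}(z,z)\rangle-2\langle\xi_b(z,z),\xi_{b'}(z,a)\rangle .
$$
*Then $|\sum_{b\ne b'}V_{bb'}|+(\sum_{b\ne b'}V_{bb'}^2)^{1/2}\le CM^2|a|^2$.*

*Proof.* **Step 1: the removed part has small trace norm.** Put $u=\tilde y-z$ and $v=z+a-\tilde y$, so that $a=u+v$. The operator $v_j$ has the same singular vectors as $\tilde y_j$. Wherever it has a non-zero singular value, that of $\tilde y_j$ equals $2M$. Hence $\operatorname{Re}\langle v,\tilde y\rangle=2M\|v\|_{\rm tr}$, while $\operatorname{Re}\langle v,z\rangle\le M\|v\|_{\rm tr}$. Subtracting gives $\operatorname{Re}\langle v,u\rangle\ge M\|v\|_{\rm tr}\ge0$. Expanding $|a|^2=|u+v|^2$, we obtain
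$$
|u|\le|a|,\qquad\|v\|_{\rm tr}\le\frac{|a|^2}{4M},\qquad\|u\|_{\rm op}\le3M. \tag{B.3}
$$

**Step 2: Hölder inequalities.** Let $\theta$ be a real $N\times N$ matrix with zero diagonal. Suppose that either all its off-diagonal entries equal one, or $|\theta|\le1$. Entrywise multiplication $A\mapsto\theta\circ A$ then has norm at most $2$ for the operator, Hilbert–Schmidt and trace norms. In the first case, it subtracts the diagonal of $A$. In the second, $\|\theta\circ A\|_{\rm op}\le|\theta\circ A|\le\max|A_{bb'}|$, and the trace norm bound follows by duality.

Consider the real four-linear form
$$
F_\theta(x^1,x^2,x^3,x^4)=\sum_{b,b'}\theta_{bb'}\langle\xi_b(x^1,x^2),\xi_{b'}(x^3,x^4)\rangle .
$$
Let $P_{jj'}=\mathbf 1(j=j')-1/\#\mathcal B$. The absolute row and column sums of $P$ are at most $2$. The form $F_\theta$ is the average of
$$
\sum_{j,j'}P_{jj'}\operatorname{tr}\Big[\big(x_j^{2*}x^4_{j'}\big)^*\,\big(\theta\circ(x_j^{1*}x_{j'}^3)\big)\Big]
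$$
over the exchanges $x^1\leftrightarrow x^2$ and $x^3\leftrightarrow x^4$. Hölder's inequality for Schatten norms gives
$$
|F_\theta|\le4|x^1||x^2|\,\|x^3\|_{\rm op}\|x^4\|_{\rm op},\qquad
|F_\theta|\le4\|x^1\|_{\rm tr}\|x^2\|_{\rm op}\|x^3\|_{\rm op}\|x^4\|_{\rm op}. \tag{B.4}
$$
The same bounds hold for every assignment of these norms to the four arguments.

**Step 3: expansion.** Expand $F_\theta(\tilde y,\tilde y,\tilde y,\tilde y)$ using $\tilde y=z+u$. In the four terms containing exactly one $u$, substitute $u=a-v$. The term without $u$ and the four terms with $a$ are those subtracted in the definition of $V$.

By (B.3) and (B.4), each of the four terms with $v$ is at most $M^2|a|^2$ in absolute value. Each of the eleven terms with at least two factors $u$ is at most $36M^2|a|^2$. Thus $|\sum\theta_{bb'}V_{bb'}|\le400M^2|a|^2$. The first choice of $\theta$ bounds the sum, and the supremum over $|\theta|\le1$ bounds the root of the sum of squares. ∎

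### B.3 The effect of the trend

**Proposition B.1.** *Let $1\le h\le s$, $\psi=\psi(h)$ and $r^2=r_0^2+\psi$. Then*
$$
\mathbb E[U(z)-\mu\cdot\mu]\le Cr_0(r_0+D), \tag{B.5}
$$
$$
\mathbb E\big([U(\tilde y)-U(z)]\mathbf 1_{\mathcal G}\big)\le C\psi^{1/4}r^{1/2}(r+D). \tag{B.6}
$$

*Proof.* Write $\omega=\omega(h)$ and $\Omega=s\omega^2$. We have $\langle A,\zeta_b\rangle=\sum_j\operatorname{Re}\langle A_j^\circ a_{bj},z_{bj}\rangle$, so Lemma A.2(i) gives
$$
\operatorname{Var}\langle A,\zeta_b\rangle\le3\max_j\|A_j^\circ\|_{\rm op}^2\sum_{j\in\mathcal B}|a_{bj}|^2. \tag{B.7}
$$
Together with Lemmas A.2 and A.3, this yields in each window
$$
\begin{aligned}
&\sum_b\|\operatorname{Cov}\eta_b\|_{\rm op}\le CN,&&\sum_b\mathbb E|\eta_b|^2\le CNsd^2,\\
&\sum_b\|\operatorname{Cov}\zeta_b\|_{\rm op}\le CN\Omega,&&\sum_b\mathbb E|\zeta_b|^2\le CNd\,\Omega,\qquad\sum_b|\chi_b|\le CN\Omega .
\end{aligned}
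$$
Lemma B.1 gives $\sum_w(\sum_b|\mu_{wb}|)^2\le18NnD^2$. Insert these bounds in Lemma A.4 and use (A.1). Up to constants, we obtain the following.

| Array $V$ | Bound on $\mathbb E[V]$ |
|---|---|
| $\eta\cdot\eta$ | $r_0^2$ |
| $\eta\cdot\mu$ | $D/\sqrt n$ |
| $\eta\cdot\zeta$ | $r_0^2\,\omega$ |
| $\zeta\cdot\zeta$ | $r_0^2\sqrt{s\omega^4}$ |
| $\zeta\cdot\mu$ | $\min\{D\sqrt{\Omega/n},\ \omega/\sqrt n\}$ |
| $\eta\cdot\chi$ | $\sqrt{s\omega^4/n}$ |
| $\zeta\cdot\chi$ | $\sqrt{\Omega s\omega^4/n}$ |
| $\chi\cdot\mu$ | $D\sqrt{s\omega^4}$ |
| $\chi\cdot\chi$ | $s\omega^4$ |

The bound $\omega/\sqrt n$ uses the intermediate inequality of Lemma A.4, together with (B.7) and $\|\mu_{bj}\|_{\rm op}\le1$. The first two rows prove (B.5).

For (B.6), put $c_1=\min\{1,100/C_0\}$ and distinguish two cases.

*Case $\Omega\le c_1$.* Here $\psi=s\omega^4$, and $\|a\|_{\rm op}\le10\sqrt N$ by Lemma A.3. On $\mathcal G$ no clipping occurs, so $\xi_b(\tilde y,\tilde y)=\eta_b+\mu_b+2\zeta_b+\chi_b$. The difference $U(\tilde y)-U(z)$ is thus a combination of the last seven arrays in the table and their transposes. Each of their bounds is at most $C\psi^{1/4}r^{1/2}(r+D)$, because
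$$
\omega\le\psi^{1/4}\le r^{1/2},\qquad \sqrt{\Omega/n}\le\psi^{1/4}r_0,\qquad n^{-1/2}\le r_0\le r^{1/2}.
$$

*Case $\Omega>c_1$.* Here $\omega^2\le\psi/c_1$. On $\mathcal G$, apply Lemma B.2 in each window with $M=10\sqrt N$. Its remainder satisfies $[V]\le CK^{-1}JN^2\Omega\le C\omega^2$. The remaining terms are multiples of $\eta\cdot\zeta$, $\zeta\cdot\mu$ and their transposes. The left side of (B.6) is therefore at most
$$
C(\omega^2+r_0^2\omega+\omega/\sqrt n)\le C(\psi+r_0\sqrt\psi)\le C\psi^{1/4}r^{3/2}. \qquad ∎
$$

### B.4 Proof of Theorem 3.1

For $h=h_*$ we have $\psi(h)+(d/h)\mathbf 1(h<s)\le\Psi$. Proposition B.1 gives $\mathbb E(|T-S|\mathbf 1_{\mathcal G})\le C_1r_*(r_*+D)$. By Markov's inequality and Lemma A.2(iii), with probability at least $1-\alpha-1/n$,
$$
|T-S|\le C_1r_*(r_*+D)/\alpha .
$$
Under $H_0$ we have $D=S=0$, which proves (i). In general, Lemma B.1 and Young's inequality give, on the same event,
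$$
T\ge D^2/32-C(r_*^2/\alpha^2+\Delta^2).
$$
This exceeds $C_1r_*^2/\alpha$ if $C_2$ is large enough, which proves (ii). ∎

## C. Proofs of Theorems 3.2 and 3.3

### C.1 Proof of Theorem 3.2

We construct one alternative with $D^2\ge c\Psi$ and one with $D^2\ge\delta^2r_0^2/8$. The one with the larger $D$ proves the theorem. Both take values in the range of $P_d$, which we identify with $\mathbb R^d$. Both satisfy Assumption 3.1 with $\Lambda_i=P_d$, by Example 3.1.

**Step 1: a trend that imitates correlation.** Fix $1\le h\le s$. Let $\phi$ be the probability vector on $\{0,\dots,h\}$ proportional to $\min(t+1,h+1-t)$, extended by zero, and let $\phi'_t=\phi_t-\phi_{t-1}$. Then
$$
\max_t\phi_t\le\min\{1/2,2/h\},\qquad\sum_t|\phi_t'|\le4/h,\qquad\sum_t\phi_t'^{\,2}\le16/h^3 .
$$
Put
$$
x=h\omega^2(h),\qquad\nu=\max\{1,\lfloor\min(x,d)\rfloor\},\qquad\tau=\min(x,1)/96,
$$
so that $96\nu\tau\le x$. Let $g_i$ be i.i.d. standard Gaussian vectors in $\mathbb R^\nu\subset\mathbb R^d$, and set $W_i=\sqrt\tau\sum_t\phi_tg_{i-t}$.

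The covariance of $(W_i)_{i\in I_w}$ has operator norm at most $\tau$ and trace at most $2n_0\nu\tau/h$. For the first differences, the corresponding bounds are $16\tau/h^2$ and $16n_0\nu\tau/h^3$. Apply Lemma A.1 with $u=2\log n\le n_0/h$. With probability at least $1-1/n$, every window satisfies
$$
\sum_i|W_i|^2\le8n_0\nu\tau/h,\qquad\sum_i|W_{i+1}-W_i|^2\le96n_0\nu\tau/h^3 .
$$
On this event, the triangle inequality gives, in every window and for every $k$,
$$
\frac1{n_0}\sum_i|W_{i+k}-W_i|^2\le\omega^2(h)\min\{1,k^2/h^2\}\le\omega^2(k).
$$
Hence $W\in\mathcal M(\omega)$ with probability at least $1-1/n$.

Add independent i.i.d. $N(0,P_d/2)$ noise to $W$ to obtain $X$. Conditioning on $W$ shows that the test rejects with probability at most $\alpha+1/n$.

On the other hand, $X$ is itself a centered, stationary, $s$-dependent Gaussian process with covariance at most $\bigoplus_iP_d$. It is therefore an error process with zero trend and $\Delta=0$. Let $\gamma_k=\sum_t\phi_t\phi_{t+k}$. Since $\sum_{k=1}^h\gamma_k=(1-\sum\phi_t^2)/2\ge1/4$,
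$$
D^2\ge\frac{\nu\tau^2}2\sum_{k=1}^h\gamma_k^2\ge\frac{\nu\tau^2}{32h}\ge c\,\frac{\min\{x^2,x,d\}}h .
$$

If $s\omega^2(s)\le d$, take $h=s$ to get $D^2\ge c\psi(s)\ge c\Psi$. Otherwise take the smallest $h$ with $h\omega^2(h)>d$. Then $2\le h\le s$, $D^2\ge cd/h$, and
$$
\Psi\le\omega^2(h-1)+\frac d{h-1}\le\frac{4d}h .
$$

**Step 2: sampling error.** We use a second moment argument, as in Cai and Ma (2013). For $\iota=(w,k,u,v)$ with $w\le J$, $k\le s$ and $u,v\le d$, define $nd\times nd$ matrices
$$
E_\iota=\sum_{i\in I_w,\ i+k\le n}e_{i,u}e_{i+k,v}^\top,\qquad B_\iota=E_\iota+E_\iota^\top ,
$$
where the $e_{i,u}$ are the standard basis vectors. These $Jsd^2$ matrices have disjoint supports and satisfy $\operatorname{tr}B_\iota^2\le2n_0$. Moreover,
$$
\sum_\iota B_\iota^2\preceq2\sum_\iota(E_\iota E_\iota^\top+E_\iota^\top E_\iota)\preceq4sd\,I .
$$
Put $\gamma=\delta^2\le1/16$ and $t^2=\gamma r_0^2/(sd^2)$. Let $A=t\sum_\iota\sigma_\iota B_\iota$, with independent random signs $\sigma_\iota$. Since $\operatorname{tr}(BB'BB')\le\operatorname{tr}(B^2B'^2)$ for symmetric matrices,
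$$
\mathbb E\operatorname{tr}A^4\le3t^4\operatorname{tr}\Big(\sum_\iota B_\iota^2\Big)^2\le48\gamma^2dsJ/n\le\gamma^2 .
$$
Condition the prior on the event $\{\operatorname{tr}A^4\le\gamma\}$, which has probability at least $1-\gamma$. On this event $\|A\|_{\rm op}\le1/2$. The law $N(0,(I+A)/2)$ is then an admissible error process with $\Delta=0$ and $D^2\ge st^2d^2/8=\gamma r_0^2/8$.

Let $\ell_A$ be its density with respect to $N(0,I/2)$. For $A,A'$ in the support of the prior, we have $\|AA'\|_{\rm op}\le1/4$ and $|AA'|^2\le\gamma$. Gaussian integration and the series for the logarithm give
$$
\mathbb E_0\ell_A\ell_{A'}=\det(I-AA')^{-1/2}\le\exp\big\{\tfrac12\operatorname{tr}(AA')+\gamma\big\}.
$$
For two independent draws from the unconditioned prior,
$$
\mathbb E\exp\{\tfrac12\operatorname{tr}(AA')\}\le\exp(Jsd^2t^4n_0^2/2)=e^{\gamma^2/2}.
$$
The $\chi^2$ divergence of the mixture from $N(0,I/2)$ is thus at most $(1-\gamma)^{-2}e^{\gamma+\gamma^2/2}-1\le4\gamma$. The total variation distance is at most $\sqrt\gamma=\delta$. Since $0\in\mathcal M(\omega)$, the rejection probability is at most $\alpha+\delta$ for some $A$. ∎

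### C.2 Proof of Corollary 3.1

The formula follows from $\inf_h\{(h/n)^{2\beta}+1/h\}\asymp n^{-2\beta/(2\beta+1)}$, and (a) is immediate. For (b), use the middle term of the minimum if $\beta\ge1/2$, and take $d\asymp n/\log n$ if $\beta<1/2$.

For $\beta=1$, the middle term is at most $\sqrt s/n$ when $s\le n^{2/3}$, and the last term is at most $\sqrt s/n$ otherwise. For bounded $d$ and $x=s(s/n)^{2\beta}$, the three terms have orders $x^2/s$, $x/s$ and $x^{1/(2\beta+1)}/s$, so the middle one can be dropped. Comparing the other two with $\sqrt s/n$ gives the range in (c). For $\beta<1$, this range contains $s\asymp n^{2\beta/(2\beta+1)}$. ∎

### C.3 Proof of Theorem 3.3

For large $n$ we have $\Psi\le r_0^2$, and we claim that then $\psi(h^\circ)\le\Psi$. This is clear if $\Psi=\psi(s)$. Otherwise $d/h_*\le r_0^2$, so $h_*\ge h^\circ$ and $\psi(h^\circ)\le\omega^2(h_*)\le\Psi$. Also, $(d/h^\circ)\mathbf 1(h^\circ<s)\le r_0^2$. By (B.6),
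$$
[U(\tilde y)-U(z)]=o_{\mathbb P}\big(r_0(r_0+D)\big). \tag{C.1}
$$

(i) Under $H_0$ we have $U(z)=\eta\cdot\eta$. Its sum has variance $v_n=K^2\sigma_n^2\gtrsim JN^2sd^2$.

We use Proposition 3.2 of de Jong (1987). It concerns a sum $\sum_{i<j}W_{ij}$ with variance $v$, where each $W_{ij}$ is a function of the $i$th and $j$th of a family of independent variables, and is centered given either one. The standardized sum is asymptotically $N(0,1)$ if the sums over distinct indices of
$$
\mathbb EW_{ij}^4,\qquad \mathbb EW_{ij}^2W_{ik}^2,\qquad \mathbb EW_{ij}W_{jk}W_{kl}W_{li}
$$
are all $o(v^2)$.

Conditioning on $\eta_{b'}$ and applying Lemma A.2(ii) gives $\mathbb E\langle\eta_b,\eta_{b'}\rangle^4\le Cs^2d^4$. The first two sums are therefore $O(JN^3s^2d^4)=O(v_n^2/(JN))$. Each term of the third is a constant times the trace of a product of four operators $\mathcal C_{wb}$, and hence is $O(sd^2)$. The third sum is thus $O(JN^4sd^2)=O(v_n^2/(sJd^2))$. Both ratios tend to zero, since $N\ge\log n$.

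The fourth moment bound also gives $\operatorname{Var}\sum U_{wbb'}^2(z)=O(JN^3s^2d^4)$, so $2\sum U_{wbb'}^2(z)/v_n\to1$ in probability. By (C.1), replacing $z$ with $\tilde y$ changes the numerator and denominator of $Z$ by $o_{\mathbb P}(\sqrt{v_n})$. This proves (i).

(ii) By (B.5), (C.1) and Lemma B.1, $T\ge D^2/16-o_{\mathbb P}(D^2)$. Moreover,
$$
K^{-1}\Big(\sum\langle\mu_{wb},\mu_{wb'}\rangle^2\Big)^{1/2}\le K^{-1}\sum_{w,b}|\mu_{wb}|^2\le CD^2/N .
$$
Using (B.5) and (C.1) again, the denominator of $Z$ is $o_{\mathbb P}(KD^2)$. Hence $Z\to\infty$ in probability. ∎

*Proof of the first claim in Remark 3.2.* Fix a window and let $d'$ be the rank of $P^{(w)}$. For independent errors, the variance of (A.4) depends only on the operators $\Gamma(i,i)$ and is monotone in each. Hence $\mathcal C_{wb}\succeq c^2\mathcal C^0$, where $\mathcal C^0$ is the corresponding operator for i.i.d. $N(0,P^{(w)})$ errors.

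For these Gaussian errors, each uncentered periodogram entry has total variance at least $d'^2$. The covariance of the vector of all entries has operator norm at most $18$, by the calculation following (A.4). Centering removes a subspace of dimension $d'^2$, so
$$
\operatorname{tr}\mathcal C^0\ge(\#\mathcal B-18)d'^2\ge Ld'^2/3 .
$$
Since $\mathcal C^0$ has rank at most $Ld'^2$, we obtain $\operatorname{tr}(\mathcal C_{wb}\mathcal C_{wb'})\ge c^4Ld'^2/9$. Thus $\sigma_n\gtrsim r_0^2$. ∎

## D. Proof of Theorem 4.1

Sections A, B and C.3 use only the laws of the individual blocks and their independence. They therefore apply to the data $m+\epsilon'$, with $D$, $\Delta$ and $\sigma_n$ those of the original process. Let $y'$ be the transform of these data.

Outside an event of probability $\delta_n$, Parseval's identity gives $|y-y'|\le\sqrt{3n_0}\,n^{-2}$ in each window. Clipping is the nearest-point projection onto an operator norm ball, so it does not increase this distance. Both clipped arrays have operator norm at most $20\sqrt N$ and Hilbert–Schmidt norm at most $20\sqrt{Nn_0}$. Telescoping and the first inequality in (B.4) yield
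$$
[U(\tilde y)-U(\tilde y')]\le CK^{-1}JN^{3/2}n_0n^{-2}\le Cn^{-3/2}\le Cr_0^2/\sqrt n .
$$
This error is absorbed by the constants in Theorem 3.1 and is negligible in Theorem 3.3. ∎
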